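# Three Codewords Suffice: The Resolution of Voronoi Histograms of Expected Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Vrep, introduced by Zhang and Ting, vectorizes an Expected Persistence Diagram (EPD) by concatenating its Voronoi histograms over $t$ random codebooks of size $k$. We ask how far apart two EPDs with the same Vrep can be when $k$ is fixed and $t$ grows. For every sampling law, codebooks of size three determine, in the limit, every measure on its support. Codebooks of size two need not. For a sampling law with a regular density and every fixed $k\ge3$, Vrep determines all EPDs in a bounded window up to Wasserstein error $O(t^{-3/8})$, even where no codeword can fall. The exponent $3/8$ is sharp whenever the window leaves the convex hull of the sampling law. For bounded densities inside the sampled region, the error is $t^{-1/2}$ up to a logarithm, which is optimal among linear vectorizations of the same length.

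## 1 Introduction

Persistent homology summarizes a point cloud by a *Persistence Diagram* (PD), a finite multiset in the half plane $\Omega=\{(b,d):d>b\}$. Averaging the PDs of random subsamples gives the *Expected Persistence Diagram* (EPD) [1, 2], which after normalization is a probability measure. Zhang and Ting [3] turn it into a vector called Vrep. They draw a codebook of $k$ points, record the masses of its Voronoi cells, and concatenate these histograms over many codebooks.

Their separation bound [3, Theorem 4.6] treats one codebook at a time. It is informative only when the Wasserstein distance $W_1$ between two EPDs exceeds the sum of their quantization errors. For bounded densities these errors are at least of order $k^{-1/2}$, however many codebooks are used. Accordingly, [3] lists the loss of within-cell geometry as the main limitation of Vrep. Yet it reports a rank correlation of $0.989$ with $W_1$ on shifts designed to test this loss, and its classification experiments use only $k\le20$.

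**We therefore keep $k$ fixed and ask how far apart two EPDs can be if their histograms agree on $t$ random codebooks.** The answer depends on Voronoi vertices, which first appear at $k=3$.

Our contributions are: (1) Show that three codewords are necessary and sufficient for identifiability under arbitrary sampling laws, and find the worst-case number of codebooks needed on a finite support. (2) Prove an inverse stability bound whose additive error is $t^{-3/8}$, and show that this exponent is sharp. (3) Show that on bounded densities inside the sampled region, many codebooks of size three are nearly as accurate as any linear vectorization of the same length.

## 2 Background

**Expected Persistence Diagram.** Every probability measure on $\Omega$ is the EPD of a random one-point diagram, so we work with arbitrary Borel probability measures. We fix a closed square $Q\subset\Omega$, the *window*, and write $\mathcal P(Q)$ for the probability measures on it. Recall that $W_1(\mu,\nu)=\sup\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$.

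**Voronoi-based Representation.** Let $H_{ab}$ be the set of points closer to $a$ than to $b$. Ties go to the lexicographically smaller point, and $H_{aa}$ is the whole space. A codebook $C=(c_1,\dots,c_k)$ has cells $V_i(C)=\bigcap_jH_{c_ic_j}$ and histogram $\Phi(\mu,C)=(\mu(V_i(C)))_{i\le k}$. All codewords are drawn independently from a law $\rho$, and
$$\hat\Phi_t(\mu)=\Phi(\mu,C_1)\oplus\dots\oplus\Phi(\mu,C_t).$$
In [3], $\rho$ is a training EPD, its persistence-weighted version, or a uniform law, and one such block is formed for each training EPD. For a signed measure $\sigma$, put $F_\sigma(C)=\sigma(V_1(C))$. Norms of $F_\sigma$ are taken with respect to $\rho^k$.

**Resolution.** The resolution of Vrep on a class $\mathcal M$ is
$$R_t(\mathcal M)=\sup\{W_1(\mu,\nu):\mu,\nu\in\mathcal M,\ \hat\Phi_t(\mu)=\hat\Phi_t(\nu)\}.$$
We call $\rho$ *regular* if it has compact support and a bounded density that is bounded away from zero on some nonempty open set $B$. The positive constants $A,\gamma$, and those hidden in $\lesssim$ and $O(\cdot)$, may change between lines. They depend only on $k,\rho,Q$ and, in Section 4.4, a density bound.

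## 3 Related Work

Divol and Lacombe [2] approximate an EPD with one optimized codebook of growing size. Ting et al. [4] study injectivity as $t\to\infty$ for a related embedding built from hyperspheres. Neither gives a Wasserstein rate in $t$ for fixed $k$.

For $k=2$ the cells are half planes, and the question becomes one of Cramér–Wold type. Sharp comparisons of $W_1$ with sliced distances are now known [5–8], and Cholaquidis [9] showed that a missing range of directions makes stability logarithmic. These results use a continuum of half planes. We use finitely many random cells, and show that a third codeword restores a power rate when directions are missing.

Dually, Vrep is a random feature model. Approximation rates for such models are known in $L^2$ [10, 11], and in the uniform norm for stratified ridge features [12]. Theorem 4.9 uses the leverage-score method of Bach [10], and our input there is the geometric estimate in Lemma 4.4(b). To our knowledge, the codeword threshold and the exponent $3/8$ are new.

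Several ingredients are classical. Lemma 4.1 is a weak form of the bounded-depth inclusion–exclusion of Naiman and Wynn [13] and Edelsbrunner [14]. Identity (2) below is the integration by parts behind the Koksma–Hlawka inequality. Lemma 4.5 combines double sampling with [15, 16]. The cancellation across transversal lines in Lemma 4.7 adapts an idea of Chazelle, Matoušek and Sharir [18].

## 4 Resolution of Vrep

All proofs are given in Appendix A.

### 4.1 Identifiability

We first allow any $\rho$, including atomic and singular laws. The first two statements hold in $\mathbb R^d$, and EPDs are the case $d=2$.

**Lemma 4.1.** A finite product of indicators of open or closed half spaces in $\mathbb R^d$ is a linear combination of its subproducts with at most $d$ factors, the empty product included.

**Theorem 4.2.** Let $\rho,\mu,\nu$ be probability measures on $\mathbb R^d$, and let $k\ge d+1$. If $\Phi(\mu,C)=\Phi(\nu,C)$ for almost every codebook of size $k$, then the same holds for almost every codebook of every size. If moreover $\mu,\nu$ are carried by $\operatorname{supp}\rho$, then $\mu=\nu$. For $k\le d$ this fails, even with $\rho=(\mu+\nu)/2$.

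For the support of an empirical EPD, the argument can be made quantitative.

**Theorem 4.3.** Let $k\ge3$, and let $\rho$ be uniform on a set $S$ of $n$ planar points. Then $\hat\Phi_t$ is injective on the probability measures on $S$ with probability at least $1-ne^{-t/n^3}$. There are sets $S$, with $n\to\infty$, for which this probability tends to zero when $t\le\gamma n^3\log n$.

### 4.2 Inverse Stability

There are two steps. We recover a measure from the masses of all possible cells, and then replace all cells by the sampled ones. Lemmas 4.4 and 4.5 treat these steps in turn.

**Lemma 4.4 (Inversion at Voronoi vertices).** Let $\rho$ be regular and $k\ge3$. For every finite signed measure $\sigma$ on $Q$ and every $g\in C_c^\infty(\mathbb R^2)$:

(a) $|\int g\,d\sigma|\lesssim\|g\|_{C^2}\|F_\sigma\|_1$;

(b) if $Q\subset B$, then $|\int g\,d\sigma|\lesssim\|g\|_{H^{3/2}}\|F_\sigma\|_2$.

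**Lemma 4.5 (Sampling of codebooks).** For any planar $\rho$, with probability at least $1-Ae^{-\gamma t^{1/7}}$, every signed measure $\sigma$ of total variation at most 2 satisfies
$$\|F_\sigma\|_1\lesssim\frac1t\sum_{j=1}^t|F_\sigma(C_j)|+t^{-3/4}.$$

The error term is smaller than the Monte Carlo error $t^{-1/2}$. Together, the lemmas give our main upper bound.

**Theorem 4.6.** Let $\rho$ be regular and $k\ge3$. With probability at least $1-Ae^{-\gamma t^{1/7}}$, all $\mu,\nu\in\mathcal P(Q)$ satisfy
$$W_1(\mu,\nu)\lesssim\Big(\frac1t\|\hat\Phi_t(\mu)-\hat\Phi_t(\nu)\|_1\Big)^{1/2}+t^{-3/8}.$$
In particular, $R_t(\mathcal P(Q))\lesssim t^{-3/8}$.

**No quantization error appears in this bound.** The EPDs may be atomic, may be chosen after the codebooks, and may lie entirely outside the support of $\rho$.

### 4.3 Sharpness of the Exponent

Vrep encodes each EPD with codebooks drawn from other EPDs, so the window need not lie in $K=\operatorname{conv}(\operatorname{supp}\rho)$. Suppose $Q\not\subset K$. Separate an interior point of $Q$ from $K$ by a line, and rescale the two axes. This gives affine coordinates $(s,y)$ in which
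$$Z=(-1,3)\times(-7,7)\subset Q,\qquad K\subset\{s<-1\},$$
and every line meeting both $K$ and $Z$ has slope in $[-1,1]$. This applies to every bisector of codewords that meets $Z$, because a bisector contains a midpoint in $K$.

Let $\mathcal S$ be the space of functions $g=\sum_{j\le t}g_j$ with $g_j$ constant on the cells of $C_j$. For a Voronoi edge $e$ of $C_j$ meeting $Z$, let $J_e$ be the value of $g_j$ above $e$ minus its value below. The trivial bound on $\sum|J_e|$ is of order $t\|g\|_{L^\infty(Z)}$. Random edges satisfy a stronger one.

**Lemma 4.7 (Total jump).** Let $\rho$ be regular, $k\ge2$ and $Q\not\subset K$. With probability $1-O(1/\log t)$, every $g\in\mathcal S$ satisfies
$$\sum_{e\text{ meets }[1,2]\times[-1,1]}|J_e|\lesssim t^{3/4}(\log t)^3\,\|g\|_{L^\infty(Z)}.$$

A wave with vertical fronts is transversal to all these edges, so only their endpoints detect it appreciably. Lemma 4.7 limits how much the endpoints can contribute.

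**Theorem 4.8.** Let $\rho$ be regular and $Q\not\subset K$. With probability $1-O(1/\log t)$,
$$R_t(\mathcal P(Q))\gtrsim\begin{cases}t^{-3/8}(\log t)^{-3/2},&k\ge3,\\ 1/\log t,&k=2.\end{cases}$$

Thus the third codeword turns an error that is at best logarithmic into a power of $t$. No fixed number of further codewords improves that power.

### 4.4 Bounded Densities inside the Sampled Region

Inside $B$, edges occur in every direction. Let $\mathcal P_M(Q)$ be the probability measures on $Q$ with density at most $M$, where $M>1/\operatorname{area}(Q)$.

**Theorem 4.9.** Let $\rho$ be regular, $k\ge3$ and $Q\subset B$. With probability $1-O(1/t)$,
$$t^{-1/2}\lesssim R_t(\mathcal P_M(Q))\lesssim(\log t/t)^{1/2}.$$
The lower bound holds for every linear vectorization with $kt$ coordinates.

## 5 Conclusion

A single Voronoi histogram discards the geometry inside its cells, but concatenation recovers it once codebooks have three points. For bounded densities covered by the sampling law, $t$ small codebooks are almost as accurate as one optimal codebook of size $t$. Outside its convex hull recovery is still possible, with exact exponent $3/8$. Appendix B states the limitations.

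## A Proofs

### A.1 Proof of Lemma 4.1

By induction it suffices to treat $d+1$ half spaces $H_i$. Their inner normals satisfy a nontrivial relation $\sum\lambda_in_i=0$. Suppose that $x$ lies in exactly those $H_i$ with $\lambda_i>0$, and that $x'$ lies in exactly the others. Then $\lambda_i\langle n_i,x-x'\rangle>0$ whenever $\lambda_i\ne0$, a contradiction. So for some index set $I$,
$$\prod_{i\in I}1_{H_i}\prod_{i\notin I}(1-1_{H_i})=0.$$
Expanding expresses the full product through shorter ones. ∎

### A.2 Proof of Theorem 4.2

Put $\sigma=\mu-\nu$. For $\rho$-almost every $a$, the function
$$G(h_2,\dots,h_k)=\int h_2\cdots h_k\,d\sigma$$
vanishes at $h_j=1_{H_{ab_j}}$ for almost every $(b_2,\dots,b_k)$. Fix such an $a$.

The indicators in $L^1(|\sigma|)$ form a separable metric space, and $G$ is continuous in this metric. Let $\mathcal H$ be the support of the law of $1_{H_{ab}}$ for $b\sim\rho$. It has full measure, and by continuity $G$ vanishes on all of $\mathcal H^{k-1}$, including tuples with repeated entries.

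Since $k-1\ge d$ and $\sigma(\mathbb R^d)=0$, the measure $\sigma$ annihilates every product of at most $d$ members of $\mathcal H$. Lemma 4.1 then gives $\sigma(\bigcap_jH_{ab_j})=0$ for almost every finite tuple $(b_j)$ of any length. Symmetry in the codewords proves the first claim.

An infinite sample $c_1,c_2,\dots$ is almost surely dense in $\operatorname{supp}\rho$. For bounded continuous $f$, let $f_N(x)$ be the value of $f$ at the codeword among $c_1,\dots,c_N$ whose cell contains $x$. Almost surely $\int f_N\,d\sigma=0$ for all $N$, and $f_N\to f$ on $\operatorname{supp}\rho$. Dominated convergence gives $\mu=\nu$.

For $k\le d$, take the vertex set $S=\prod_{i=1}^d\{0,2^{-i}\}$ of a box. Let $\mu$ and $\nu$ be uniform on the vertices with an even and an odd number of nonzero coordinates, respectively. If $a,b\in S$ first differ in coordinate $i$, then $H_{ab}\cap S=\{x\in S:x_i=a_i\}$, because $4^{-i}>\sum_{j>i}4^{-j}$. A cell therefore fixes at most $k-1<d$ coordinates, and contains equally many even and odd vertices. ∎

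### A.3 Proof of Theorem 4.3

Let $\sigma\in\mathbb R^S$ with $\sigma(\{a\})\ne0$. Fix $c_1=a$ and any $c_4,\dots,c_k$, and put $W=\bigcap_{j\ge4}H_{ac_j}$. On $S$ we have $1_{\{a\}}=1_W\prod_{b\in S}1_{H_{ab}}$. By Lemma 4.1, some $c_2,c_3\in S$, possibly equal to $a$, give $F_\sigma(C)\ne0$. Hence
$$\Pr(F_\sigma\ne0)\ge|\operatorname{supp}\sigma|/n^3.$$

Let $r_j$ be the dimension of $\{\sigma:F_\sigma(C_1)=\dots=F_\sigma(C_j)=0\}$. This space contains a vector with at least $r_j$ nonzero entries. So $\mathbb Er_{j+1}\le(1-n^{-3})\mathbb Er_j$, and $\Pr(r_t>0)\le ne^{-t/n^3}$.

For sharpness, rotate the planar box of A.2 so that no bisector of two vertices is horizontal. Place $n/4$ tiny copies with centers $(3^i,0)$, and translate the whole set into $\Omega$. No center is the midpoint of two others. So if the copies are small enough, no copy is split by the bisector of two points outside it.

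A codebook that misses a copy thus puts it in one cell. A codebook that meets a copy assigns it entirely to the codewords inside it. By A.2, the even and odd measures of a copy are distinguished only by codebooks with at least three codewords in that copy.

For one codebook this has probability $p=O(n^{-3})$, and for two given copies at once it has probability $O(n^{-6})$. Let $X$ count the copies for which it never happens. If $t\le\gamma n^3\log n$, then $\mathbb EX=\frac n4(1-p)^t\to\infty$ and $\mathbb EX(X-1)\le(1+o(1))(\mathbb EX)^2$. Chebyshev's inequality gives $\Pr(X=0)\to0$. ∎

### A.4 Proof of Lemma 4.4

Call $(x_0,u_0)\in\mathbb R^2\times S^1$ *visible* if the line $x_0+\mathbb Ru_0$ bisects two distinct points $a_0,b_0\in B$. We claim that a visible pair has a neighborhood $U\times I$ such that
$$\int_I\Big|\int g_u\,d\sigma\Big|\,du\lesssim\|\nabla\partial_ug_u\|_{L^{q'}(U\times I)}\|F_\sigma\|_q\tag{1}$$
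for every measurable family $g_u\in C_c^\infty(U)$ and $(q,q')\in\{(1,\infty),(2,2)\}$. Here $\partial_u$ is the spatial derivative in direction $u$.

Choose a third point $c_0\in B$ on the circle about $x_0$ through $a_0,b_0$. The sign of $u_0$ is immaterial, so we may write the cell of $a_0$ in this triple as $x_0+\mathbb R_+u_0+\mathbb R_+v_0$, with independent unit vectors $u_0,v_0$.

For $(a,p,u,v)$ near $(a_0,x_0,u_0,v_0)$, let $b$ and $c$ be the reflections of $a$ in $p+\mathbb Ru$ and $p+\mathbb Rv$. Up to its boundary, the cell of $a$ in $(a,b,c)$ is $W_p=p+\mathbb R_+u+\mathbb R_+v$. The map $(a,p,u,v)\mapsto(a,b,c)$ is a local diffeomorphism, since the circumcenter and edge directions provide a smooth inverse.

After shrinking the neighborhoods, choose a nonempty open set $B'\subset B$ such that $|x-z|>|x-a|$ for all $z\in B'$, $x\in U$ and $a$ near $a_0$. Put $C=(a,b,c,z_4,\dots,z_k)$ with $z_j\in B'$. For $g\in C_c^\infty(U)$ and every $x$, two applications of the fundamental theorem of calculus give
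$$g(x)=|\det(u,v)|^{-1}\int_U\partial_v\partial_ug(p)\,1_{W_p}(x)\,dp.\tag{2}$$
Multiply by the indicator of $\bigcap_jH_{az_j}$, which does not depend on $p$ and equals 1 on $U$. Integrating against $\sigma$ gives
$$\int g\,d\sigma=|\det(u,v)|^{-1}\int_U\partial_v\partial_ug(p)\,F_\sigma(C)\,dp.$$
Take $g=g_u$, integrate the absolute value over $u$, and average over $a,v,z_4,\dots,z_k$. In these coordinates $\rho^k$ has a density bounded below, so Hölder's inequality proves (1).

(a) Every $x_0\in Q$ belongs to a visible pair, since some circle about $x_0$ meets $B$ in an arc. Take a finite smooth partition of unity $\chi_l$ on $Q$ subordinate to the sets $U$. Apply (1) with $g_u=\chi_lg$ and $q=1$.

(b) Now every pair in $Q\times S^1$ is visible. Fourier inversion in polar coordinates gives
$$g(x)=\int_{S^1}r_u(x\cdot u^\perp)\,du,\qquad r_u(s)=\frac1{8\pi^2}\int_{\mathbb R}\hat g(\lambda u^\perp)|\lambda|e^{i\lambda s}\,d\lambda.$$
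By Plancherel, $\int\|r_u\|_{H^1}^2\,du\lesssim\|g\|_{H^{3/2}}^2$. Take a finite smooth partition of unity $\chi_l(x,u)$ on $Q\times S^1$ subordinate to the sets $U\times I$, and put $g_u(x)=\chi_l(x,u)r_u(x\cdot u^\perp)$. The second factor is constant in direction $u$, so $|\nabla\partial_ug_u|\lesssim|r_u|+|r_u'|$. Apply (1) with $q=2$ and sum over $l$. ∎

### A.5 Proof of Lemma 4.5

We use two published results.

*Discrepancy* [15]. If a set system on $m$ elements has at most $Dj^2$ traces on each $j$-element subset, then the elements can be given signs $\pm1$ so that every set has signed sum $O_D(m^{1/4})$.

*Entropy* [16; 17, (2.10)]. A class $\mathcal G$ $\eta$-shatters a finite set if, for some function $h$ and every subset, some member of $\mathcal G$ is at least $h+\eta$ on that subset and at most $h$ on the rest. Let $v(\eta)$ be the largest size of such a set. If $\mathcal G$ is bounded by 1, $q<\infty$ and $0<\eta<1/2$, then for every finitely supported probability $P$ it has an $\eta$-net in $L^q(P)$ of log-cardinality at most $A_q\,v(\gamma_q\eta)\log(1/\eta)$.

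**Shattering.** Fix $\tau>0$, and let $\mathcal G$ consist of the functions $F_\sigma/\tau$ truncated to $[0,1]$. Suppose it $\eta$-shatters $m$ codebooks with first cells $V^1,\dots,V^m$.

Any $j$ of these cells are determined by at most $kj$ lines, whose arrangement has $O(j^2)$ faces of all dimensions. The discrepancy theorem, applied to the sets $\{i:x\in V^i\}$, gives signs $\xi_i$ with $\sup_x|\sum\xi_i1_{V^i}(x)|\lesssim m^{1/4}$. Shattering gives $\sigma,\sigma'$ with $\xi_i(\sigma-\sigma')(V^i)\ge\eta\tau$ for all $i$. Summing yields $m\eta\tau\lesssim m^{1/4}$, so
$$v(\eta)\lesssim(\eta\tau)^{-4/3}.$$

**Double sampling.** For $8/t\le p\le1$, let $E(\tau,p)$ be the event that some $\sigma$ satisfies
$$\Pr(F_\sigma\ge\tau)\ge p,\qquad\#\{j:F_\sigma(C_j)\ge\tau/2\}\le tp/20.$$
Such events are projections of Borel sets, hence universally measurable. Draw $t$ further codebooks $C_j'$. On $E(\tau,p)$, Chebyshev's inequality shows that with conditional probability at least $1/2$ the same $\sigma$ has $F_\sigma(C_j')\ge\tau$ for at least $tp/2$ indices.

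Condition on the unordered pairs $\{C_j,C_j'\}$. Take a net of $\mathcal G$ of radius $\frac14(p/40)^{1/16}$ in $L^{16}$ of the uniform measure on the $2t$ codebooks. Its log-cardinality is
$$\lesssim\tau^{-4/3}p^{-1/12}\log(2/p)\lesssim\tau^{-4/3}p^{-1/6}.$$
Some net element $G$ differs from the truncation of $F_\sigma/\tau$ by $1/4$ or more on at most $tp/20$ codebooks. So $\{G>3/4\}$ contains at least $0.45\,tp$ new codebooks and at most $0.1\,tp$ old ones. For fixed $G$, Hoeffding's inequality for the random order within pairs bounds the probability of this by $e^{-tp/20}$. Thus
$$\Pr E(\tau,p)\le2\exp\big(A\tau^{-4/3}p^{-1/6}-tp/20\big).$$

**Summing the levels.** Let $\tau_i=2^it^{-3/4}$ for those $i\ge0$ with $\tau_i\le2$. Let $p_i=A'2^{-8i/7}$ with $A'$ large. Then $tp_i\gtrsim t^{1/7}$, and $\Pr E(\tau_i,p)\le2e^{-tp/40}$ for $p\ge p_i$. Take a union bound over $i$ and dyadic $p\in[p_i,1]$. With the stated probability, all $\sigma$ and $i$ satisfy
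$$\Pr(F_\sigma\ge\tau_i)\le2p_i+\frac{40}t\,\#\{j:F_\sigma(C_j)\ge\tau_i/2\}.$$
Now $\mathbb E(F_\sigma)_+\le\tau_0+\sum_i\tau_i\Pr(F_\sigma\ge\tau_i)$. Also $\sum_i\tau_ip_i\lesssim t^{-3/4}$ and $\sum_i\tau_i1\{z\ge\tau_i/2\}\le4|z|$. Applying these bounds to $\sigma$ and $-\sigma$ proves the lemma. ∎

### A.6 Proof of Theorem 4.6

Let $f$ be 1-Lipschitz. Subtract a constant so that it vanishes somewhere in $Q$, multiply by a fixed cutoff equal to 1 near $Q$, and mollify at scale $\varepsilon\le1$. The result satisfies
$$\sup_Q|f-f_\varepsilon|\lesssim\varepsilon,\qquad\|f_\varepsilon\|_{C^2}\lesssim\varepsilon^{-1},\qquad\|f_\varepsilon\|_{H^{3/2}}\lesssim\varepsilon^{-1/2}.\tag{3}$$
For $\sigma=\mu-\nu$, Lemma 4.4(a) gives $W_1(\mu,\nu)\lesssim\varepsilon+\varepsilon^{-1}\|F_\sigma\|_1$. Since $\|F_\sigma\|_1\le1$, optimizing gives $W_1(\mu,\nu)\lesssim\|F_\sigma\|_1^{1/2}$. Apply Lemma 4.5. ∎

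### A.7 Proof of Lemma 4.7

We may assume that $t$ is large. Put
$$\Lambda=\lceil\log_2t\rceil,\qquad w=1/\Lambda,\qquad h=t^{-1/2}\Lambda^{-2}.$$

**Step 1: the random lines.** By a *line* we mean a bisector of two codewords $a,b$ of one codebook that meets $Z$. Write it as $y_\ell(s)=\alpha_\ell s+\beta_\ell$. Its *marks* are $0,w,2w,\dots,1$, together with the abscissae in $[0,1]$ of the circumcenters of $a,b,c$, where $c$ runs over the other codewords of that codebook.

For distinct lines put $\theta_{\ell m}=|\alpha_\ell-\alpha_m|$. Write $\ell\sim m$ if they come from the same codebook, or if $|y_\ell-y_m|\le2h$ at a mark of either line.

Given all codewords except $b$, the pair $(\alpha_\ell,\beta_\ell)$ has a bounded density on its bounded range, because the reflection $b$ of $a$ is a Lipschitz function of that pair. In particular each $\theta_{\ell m}$ has a bounded density. Given $a,b$, the abscissa of a circumcenter has a bounded density on $[0,1]$. Indeed, confining it to an interval of length $\delta$ confines $c$ to an annulus of bounded radius and width $O(\delta)$.

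For a fixed slope and a fixed mark, the condition $|y_\ell-y_m|\le2h$ confines $\beta_\ell$ to an interval of length $4h$. There are $O(\Lambda)$ marks. So, given the codebook of $m$, each bisector $\ell$ from another codebook satisfies
$$\Pr(\ell\sim m,\ \theta_{\ell m}\in E)\lesssim\Lambda h|E|\qquad(E\subset[0,2]\text{ Borel}).$$

We deduce that with probability $1-O(1/\Lambda)$,
$$\max_m\sum_{\ell:\,\ell\sim m}\min\Big(\Lambda^{-3},\frac h{\theta_{\ell m}}\Big)\lesssim\Lambda^{-2},\qquad\sum_{(\ell,m):\,\ell\sim m}\frac1{\theta_{\ell m}}\le t^{3/2}\Lambda.\tag{4}$$
For the first bound, condition on the codebook of $m$, which contributes at most $k^2\Lambda^{-3}$. The other codebooks contribute independent terms in $[0,k^2\Lambda^{-3}]$ with total mean $\lesssim th^2\Lambda^2=\Lambda^{-2}$. By Chernoff's bound their sum exceeds $A\Lambda^{-2}$ with probability at most $t^{-2}$. There are only $O(t)$ lines $m$.

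For the second bound, all $\theta_{\ell m}$ are at least $t^{-3}$ with probability $1-O(1/t)$. The sum over pairs with $\theta_{\ell m}\ge t^{-3}$ has mean $\lesssim(t^2\Lambda h+t)\Lambda\lesssim t^{3/2}$, and Markov's inequality applies.

Assume (4) and that all slopes are distinct. Then $|J_e|\le2\|g\|$, where $\|g\|=\|g\|_{L^\infty(Z)}$. Each line carries at most one edge, and edges inherit the notation of their lines. Define widths
$$h_\ell=\min\big(h,\ \Lambda^{-3}\min_{m\sim\ell}\theta_{\ell m}\big).$$
By (4),
$$\max_m\sum_{\ell:\,\ell\sim m}\frac{h_\ell}{\theta_{\ell m}}\lesssim\Lambda^{-2},\qquad\sum_\ell\frac1{h_\ell}\lesssim t^{3/2}\Lambda^4.\tag{5}$$

**Step 2: moving toward the codewords.** For $0\le i\le\Lambda$, put $s_i=1-iw$ and
$$T_i=\{s_i\le s\le2,\ |y|\le3-s+3iw\}\subset Z,\qquad N_i=\sum_{e\text{ meets }T_i}|J_e|.$$
It suffices to bound $N_0$. Fix $i<\Lambda$, and let $\mathcal E$ be the set of edges meeting
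$$T'=\{s_{i+1}\le s\le s_i,\ |y|\le3-s+3iw\}.$$
For any edge $e$, let $I_e$ be the part of $[s_{i+1},s_i]$ over which it lies. Its endpoints are marks. Put $L=\sum_{e\in\mathcal E}|I_e||J_e|$.

Suppose that an edge $e$ of $C_j$ contains a point $x\in T_i$. By convexity, the segments from $x$ to the two codewords of $e$ run inside their respective cells. They have slopes in $[-1,1]$, so both cross every vertical slice of $T'$. Hence, on almost every slice, $|J_e|$ is at most the sum of $|J_{e'}|$ over the edges $e'$ of $C_j$ crossing that slice. Each codebook has at most $k^2$ edges. Summing over $e$ and integrating in $s$ gives
$$wN_i\le k^2L.\tag{6}$$

**Step 3: testing the jumps.** Let $\Gamma$ be supported in $[-2h,2h]$ with $\int\Gamma=0$. For $e\ne e'$,
$$\Big|\int_{I_e\cap I_{e'}}\Gamma\big(y_{e'}(s)-y_e(s)\big)\,ds\Big|\le\frac{\|\Gamma\|_1}{\theta_{ee'}}\,1\{e\sim e'\}.\tag{7}$$
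To see this, substitute $z=y_{e'}(s)-y_e(s)$. If $e\not\sim e'$, both limits lie outside $[-2h,2h]$, so the integral vanishes.

Fix $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$ and $\int\kappa=0$. Define
$$\phi=\sum_{e\in\mathcal E}\phi_e,\qquad\phi_e(s,y)=\operatorname{sgn}(J_e)\,1_{I_e}(s)\,\kappa\Big(\frac{y-y_e(s)}{h_e}\Big).$$
Since slopes lie in $[-1,1]$ and $h\le w$, the function $\phi$ is supported in $T_{i+1}$. Integration by parts in $y$ gives
$$-\int g\,\partial_y\phi=\sum_{e'}\sum_{e\in\mathcal E}J_{e'}\int_{e'}\phi_e\,ds.$$
The terms with $e=e'$ sum to $L$. By (7) and (5), the others total $O(\Lambda^{-2}N_{i+1})$.

Next expand $\|\partial_y\phi\|_2^2$. A diagonal term is $O(1/h_e)$. After integration in $y$, an off-diagonal term has the form (7), where $\Gamma$ is the cross-correlation of the derivatives of $\kappa(\cdot/h_e)$ and $\kappa(\cdot/h_{e'})$. This $\Gamma$ is supported in $[-2h,2h]$, has integral zero, and has $\|\Gamma\|_1\le\|\kappa'\|_1^2$. So (4) and (5) give $\|\partial_y\phi\|_2^2\lesssim t^{3/2}\Lambda^4$, and therefore
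$$L\lesssim t^{3/4}\Lambda^2\|g\|+\Lambda^{-2}N_{i+1}.$$

**Step 4: iteration.** Together with (6), this gives, for large $t$,
$$N_i\le At^{3/4}\Lambda^3\|g\|+\tfrac12N_{i+1}.$$
Since $N_\Lambda\lesssim t\|g\|$ and $2^{-\Lambda}\le1/t$, we obtain $N_0\lesssim t^{3/4}\Lambda^3\|g\|$. ∎

### A.8 Proof of Theorem 4.8

Work on the event of Lemma 4.7, with $\Lambda=\lceil\log_2t\rceil$. Let $0\le\chi\le1$ be smooth, supported in $(1,2)\times(-1,1)$, and equal to 1 on a fixed square. For small $\varepsilon$ put
$$f=\varepsilon\cos(s/\varepsilon),\qquad\psi=\chi\sin(s/\varepsilon).$$
Then $\int f\,\partial_s\psi=\int\chi\sin^2(s/\varepsilon)\gtrsim1$ and $\|\partial_s\psi\|_1\lesssim1/\varepsilon$.

Suppose that $g\in\mathcal S$ satisfies $\|f-g\|_{L^\infty(Z)}\le\gamma\varepsilon$, with $\gamma$ small. Then $\|g\|_{L^\infty(Z)}\le2\varepsilon$. Integration by parts and Lemma 4.7 give
$$1\lesssim\int g\,\partial_s\psi=\sum_eJ_e\alpha_e\int_e\psi\,ds\lesssim t^{3/4}\Lambda^3\,\varepsilon\,\max_e\Big|\int_e\psi\,ds\Big|.\tag{8}$$
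One integration by parts along $e$ shows that $|\int_e\psi\,ds|\lesssim\varepsilon$. So (8) is impossible when $\varepsilon$ is a small multiple of $t^{-3/8}\Lambda^{-3/2}$.

For $k=2$, the edges are entire lines. Use the standard Ehrenpreis cutoff: let $\chi$ be the indicator of a fixed square convolved $\Lambda$ times with a mollifier of radius $\gamma/\Lambda$. Then $|\nabla\chi|\lesssim\Lambda$, and its $\Lambda$-th derivative along each edge is at most $(A\Lambda)^\Lambda$. Take $\varepsilon=1/(2A\Lambda)$. The estimates leading to (8) still hold, and $\Lambda$ integrations by parts give $|\int_e\psi\,ds|\lesssim2^{-\Lambda}\le1/t$. So (8) is again impossible for large $t$.

In both cases, $f$ has distance at least $\gamma\varepsilon$ from $\mathcal S$ in $L^\infty(Z)$. Since $\mathcal S$ is finite-dimensional, duality gives $\sigma\in L^1(Z)$ annihilating $\mathcal S$, with $\|\sigma\|_1=2$ and $\int f\sigma\ge\gamma\varepsilon$. Constants belong to $\mathcal S$, so $\sigma_+$ and $\sigma_-$ are probability densities, and they have the same Vrep. The function $f$ is $O(1)$-Lipschitz, so $W_1(\sigma_+,\sigma_-)\gtrsim\varepsilon$. ∎

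### A.9 Proof of Theorem 4.9

**Upper bound.** We use the following consequence of the operator Bernstein inequality [19]. Let $Y_j$ be i.i.d. in a separable Hilbert space, with $\|Y_j\|^2\le L$ for some $L\ge1$, and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then
$$\Pr\Big(\Big\|\frac1t\sum_{j\le t}Y_j\otimes Y_j-\mathbb E\,Y_1\otimes Y_1\Big\|>\frac12\Big)\le AL\,e^{-\gamma t/L}.$$

For $0<\varepsilon\le1$, equip $L^2(Q)$ with the equivalent Hilbert norm
$$\|\sigma\|_*^2=\|F_\sigma\|_2^2+\varepsilon^3\|\sigma\|_{L^2}^2.$$
For a cell $V$, mollify $1_{V\cap Q}$ at scale $\varepsilon$ to obtain $g$. The set $V\cap Q$ is convex, so the $\varepsilon$-neighborhood of its boundary has area $O(\varepsilon)$. Hence
$$\|g-1_{V\cap Q}\|_{L^2}\lesssim\varepsilon^{1/2},\qquad\|g\|_{H^1}\lesssim\varepsilon^{-1/2},\qquad\|g\|_{H^2}\lesssim\varepsilon^{-3/2}.$$
Interpolation gives $\|g\|_{H^{3/2}}\lesssim\varepsilon^{-1}$, and Lemma 4.4(b) yields
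$$|\sigma(V)|\lesssim\varepsilon^{-1}\|F_\sigma\|_2+\varepsilon^{1/2}\|\sigma\|_{L^2}\lesssim\varepsilon^{-1}\|\sigma\|_*.$$

The vectors $Y_j$ representing $\sigma\mapsto F_\sigma(C_j)$ therefore satisfy the hypotheses with $L\lesssim\varepsilon^{-2}$. Take $\varepsilon=A(\log t/t)^{1/2}$ with $A$ large. With probability $1-O(1/t)$, every $\sigma$ with $F_\sigma(C_j)=0$ for all $j$ satisfies $\|F_\sigma\|_2^2\le\frac12\|\sigma\|_*^2$, that is,
$$\|F_\sigma\|_2\le\varepsilon^{3/2}\|\sigma\|_{L^2}.$$
If $\mu,\nu\in\mathcal P_M(Q)$ have the same Vrep, then (3) and Lemma 4.4(b) give $W_1(\mu,\nu)\lesssim\varepsilon+\varepsilon^{-1/2}\varepsilon^{3/2}\lesssim\varepsilon$.

**Lower bound.** This is the usual dimension count. Divide $Q$ into $N\asymp t$ equal squares of side $\delta$, with $N\ge2kt$. Let $\psi_i$ equal $\sin(2\pi x_1/\delta)\sin(2\pi x_2/\delta)$ on the $i$-th square, in coordinates based at its corner, and zero elsewhere.

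Consider the polytope of $z\in[-1,1]^N$ for which $\psi=\sum z_i\psi_i$ lies in the kernel of the vectorization. A vertex of this polytope has at least $N-kt\ge N/2$ coordinates equal to $\pm1$, so $\int\psi^2\gtrsim1$. The densities $\operatorname{area}(Q)^{-1}\pm\gamma\psi$ belong to $\mathcal P_M(Q)$ and have the same vector. Testing with the $O(1)$-Lipschitz function $\delta\psi$ shows that their distance is $\gtrsim\delta\asymp t^{-1/2}$. ∎

## B Limitation

The upper and lower rates differ by logarithmic factors, and we do not track how the constants depend on $k$. The rates require a regular sampling law. For codewords drawn from a fixed finite support, Theorems 4.2 and 4.3 apply instead.

For arbitrary measures in a window $Q\subset B$, our results place the resolution between $t^{-1/2}$ and $t^{-3/8}$ but do not determine it. The variant of Vrep with a diagonal cell is not treated. Finally, the results describe the information contained in Vrep, and make no claim about how well a particular classifier uses it.
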